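# A Short Proof of Strong Convergence of the Multi-Parameter Proximal Scaled Gradient Algorithm by Invariant Balls

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short proof is given of the theorem of Guo and Zhao on the strong convergence of a multi-parameter proximal scaled gradient algorithm in a real Hilbert space. Under their conditions on the parameters, every closed ball centered at the target solution is eventually invariant under the unscaled iteration maps. These maps are contractions, so the distance from the iterates to the ball tends to zero. The same argument covers summable errors and bounded perturbations. In each case, the scaling errors are assumed summable along the points at which the gradient is evaluated.

**Keywords:** strong convergence; proximal scaled gradient algorithm; invariant ball; viscosity approximation; bounded perturbation resilience

**MSC:** 47J25; 47H09; 65J15; 90C25

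## 1. Introduction

Superiorization [1] steers an iterative algorithm by inserting summable perturbations between its steps. It therefore calls for convergence proofs that tolerate such perturbations. This paper gives a short proof of this kind for an algorithm of Guo and Zhao [2], which solves

$$\min_{x\in H}\Phi(x),\qquad \Phi:=f+g. \tag{1}$$

Throughout, $H$ is a real Hilbert space, and $f,g$ are proper, lower semicontinuous and convex. The function $f$ has an $L$-Lipschitz gradient on $H$, with $L>0$, and the solution set $S$ of (1) is nonempty.

The classical proximal gradient method converges weakly to a point of $S$ for suitable step sizes [3]. Jin, Censor and Jiang [4] studied a scaled projected gradient method under perturbations, and Guo, Cui and Guo [5] treated its proximal counterpart. Guo and Cui [6] obtained strong convergence by averaging with a contraction, a device that goes back to Halpern [7] and Moudafi [8]. Guo and Zhao [2] then considered

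$$x_{n+1}=t_nh(x_n)+\gamma_nx_n+\lambda_n\operatorname{prox}_{\alpha_ng}\big(x_n-\alpha_nD(x_n)\nabla f(x_n)\big)+e_n,\quad n\ge0. \tag{2}$$

Here $h:H\to H$ is $\rho$-Lipschitz with $0\le\rho<1$, each $D(x)$ is a bounded linear operator on $H$, and $e_n$ is an error. The weights $t_n,\gamma_n,\lambda_n\in[0,1]$ have sum $1$. Their main result, Theorem 1 of [2], gives strong convergence when $e_n\equiv0$.

Their proof first bounds the iterates and derives a recursion for the squared distance to the limit. It then selects a subsequence realizing the upper limit of an auxiliary quantity. It concludes with a comparison of step sizes, the demiclosedness principle and Xu's lemma ([9], Lemma 2.5).

The other established route to such theorems uses Maingé's lemma [10]. One treats the indices at which the distance to the limit increases, and then gives a second argument, ending with Xu's lemma, for the case in which that distance converges. See Wang and Cui [11], whose proof is analyzed in [12], and Aoyama and Toyoda [13]. The two cases can also be packaged in one lemma on real sequences [14].

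Our proof rests on one property of the unscaled iteration maps:

> *Every closed ball centered at the target solution is mapped into itself by all but finitely many of them.*

A contraction that preserves a set also contracts the distance to that set, so convergence follows at once. No bound on the iterates, subsequence of the iterates or case distinction is needed. Neither are the lemmas of Xu and Maingé, the comparison of step sizes or the demiclosedness principle. The scaling and the errors play no part in proving the invariance.

The closest earlier idea is Maingé's, that a step away from the limit forces a small residual. Barros, Guigues, Behling and Santos ([15], Lemma 3.1) use it at upward crossings of a level, in their study of Halpern iterations in $\mathbb R^n$. We apply it to arbitrary points of a fixed ball, which is what makes the second case unnecessary. We know of no earlier proof that makes this reduction. Lemma 1 below consists of standard estimates, and the summation of errors in (12) is also standard [16,17]. Both are proved here.

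Section 2 collects the preliminaries, and Section 3 proves the three convergence theorems of [2]. Section 4 gives an example concerning the scaling hypothesis, and Section 5 concludes.

## 2. Preliminaries

We write $P_C$ for the projection onto a nonempty closed convex set $C$, and $\partial$ for the convex subdifferential. A map is non-expansive if it is $1$-Lipschitz. For $\alpha>0$, the point $\operatorname{prox}_{\alpha g}(x)$ is the unique minimizer of $g+\frac1{2\alpha}\|\cdot-x\|^2$. We use the following textbook facts [3].

- **(F1)** $p=\operatorname{prox}_{\alpha g}(x)$ if and only if $x-p\in\alpha\,\partial g(p)$. The operator $\partial g$ is monotone, and $\partial\Phi=\nabla f+\partial g$.
- **(F2)** (Baillon–Haddad) $\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\frac1L\|\nabla f(x)-\nabla f(y)\|^2$ for all $x,y\in H$.
- **(F3)** Bounded sequences in $H$ have weakly convergent subsequences, and $\Phi$ is weakly lower semicontinuous.

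Since $S$ is closed and convex, the contraction $P_Sh$ has a unique fixed point $z$. Equivalently, $z$ is the unique point of $S$ such that

$$\langle z-h(z),v-z\rangle\ge0,\quad\forall v\in S. \tag{3}$$

For $t,\gamma,\lambda\ge0$ with sum $1$, and $c,a,p\in H$, we have

$$\|tc+\gamma a+\lambda p\|^2\le t\|c\|^2+\gamma\|a\|^2+\lambda\|p\|^2-\gamma\lambda\|a-p\|^2. \tag{4}$$

Indeed, the right side minus the left side equals $t\gamma\|c-a\|^2+t\lambda\|c-p\|^2$.

**Lemma 1.** *Let $0<\alpha\le2/L$ and $T:=\operatorname{prox}_{\alpha g}(I-\alpha\nabla f)$. Then $\operatorname{prox}_{\alpha g}$ and $T$ are non-expansive, $Tz=z$, and*

$$\alpha\big(\Phi(Tx)-\Phi(z)\big)\le\|x-Tx\|\,\|Tx-z\|,\quad\forall x\in H. \tag{5}$$

**Proof.** If $p,q$ are the images of $x,y$ under $\operatorname{prox}_{\alpha g}$, then (F1) gives $\|p-q\|^2\le\langle x-y,p-q\rangle$. Hence $\operatorname{prox}_{\alpha g}$ is non-expansive. So is $G:=I-\alpha\nabla f$, and therefore $T$, because (F2) gives

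$$\|Gx-Gy\|^2\le\|x-y\|^2-\alpha(2/L-\alpha)\|\nabla f(x)-\nabla f(y)\|^2.$$

By (F1), $p=Tx$ if and only if $Gx-Gp\in\alpha\,\partial\Phi(p)$. As $0\in\partial\Phi(z)$, this shows that $Tz=z$. For $p=Tx$ it also gives

$$\alpha\big(\Phi(p)-\Phi(z)\big)\le\langle Gx-Gp,p-z\rangle\le\|x-p\|\,\|p-z\|.\qquad\square$$

## 3. The Convergence Analysis

We treat in turn the exact algorithm, the algorithm with errors and the algorithm with bounded perturbations. The scaling error is denoted by

$$\theta(x):=\nabla f(x)-D(x)\nabla f(x).$$

### 3.1. The Exact Form of Algorithm (2)

With $e_n\equiv0$ and any $v_0\in H$, the algorithm reads

$$v_{n+1}=t_nh(v_n)+\gamma_nv_n+\lambda_n\operatorname{prox}_{\alpha_ng}\big(v_n-\alpha_nD(v_n)\nabla f(v_n)\big). \tag{6}$$

**Theorem 1.** *Assume that $S\neq\emptyset$, that $\sum_n\|\theta(v_n)\|<\infty$, and that*

- *(i) $\inf_n\alpha_n>0$, and $\alpha_n\le2/L$ for all $n$;*
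- *(ii) $t_n\to0$ and $\sum_nt_n=\infty$;*
- *(iii) $\gamma_n\lambda_n>0$ for large $n$, and $t_n/(\gamma_n\lambda_n)\to0$.*

*Then the sequence $\{v_n\}$ of (6) converges strongly to the unique solution $z\in S$ of (3).*

Guo and Zhao assume $\inf_n\gamma_n>0$ and $t_n/\lambda_n\to0$, which imply (iii). Their other hypotheses are those above, with $\alpha_n<2/L$. Thus Theorem 1 contains their theorem in full.

**Proof of Theorem 1.** Put $\kappa:=1-\rho$ and

$$T_n:=\operatorname{prox}_{\alpha_ng}(I-\alpha_n\nabla f),\qquad A_n:=t_nh+\gamma_nI+\lambda_nT_n.$$

By Lemma 1, $A_n$ is Lipschitz with constant $\rho t_n+\gamma_n+\lambda_n=1-\kappa t_n$.

**Step 1.** *Let $r>0$ and $B:=\{x:\|x-z\|\le r\}$. Then $A_n(B)\subset B$ for all large $n$.*

The weights have sum $1$, so we may move the origin to $z$. With $u:=h(0)$, we then have $T_n0=0$ and $A_n0=t_nu$, and (3) becomes

$$\langle u,v\rangle\le0,\quad\forall v\in S. \tag{7}$$

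Suppose that for infinitely many $n$ there is $a_n\in B$ such that $b_n:=A_na_n$ satisfies $\|b_n\|>r$. For the rest of this step, $n$ runs through these indices.

The Lipschitz bound gives $\|b_n-t_nu\|=\|A_na_n-A_n0\|\le(1-\kappa t_n)r$. By the Cauchy–Schwarz inequality,

$$t_n\langle u,b_n\rangle\ge\|b_n\|\big(\|b_n\|-(1-\kappa t_n)r\big)>\kappa t_nr^2.$$

Hence $t_n>0$ and

$$\langle u,b_n\rangle>\kappa r^2. \tag{8}$$

Next, $p_n:=T_na_n$ lies in $B$, and $\|h(a_n)\|\le\|u\|+r$. So (4) yields

$$r^2<\|b_n\|^2\le t_n(\|u\|+r)^2+r^2-\gamma_n\lambda_n\|a_n-p_n\|^2. \tag{9}$$

By (iii), $a_n-p_n\to0$. It follows from (5) and (i) that $\Phi(p_n)\to\min\Phi$. Moreover,

$$b_n-p_n=t_n\big(h(a_n)-p_n\big)+\gamma_n(a_n-p_n)\to0. \tag{10}$$

By (F3), $\{p_n\}$ has a weak cluster point $v$, and $v\in S$. But (8) and (10) give $\langle u,v\rangle\ge\kappa r^2>0$, contradicting (7).

**Step 2.** *A sequence $\{x_n\}\subset H$ converges strongly to $z$ whenever the numbers $\eta_n:=\|x_{n+1}-A_nx_n\|$ are summable.*

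Fix $r>0$, take $B$ as in Step 1, and put $d_n:=\operatorname{dist}(x_n,B)$. For large $n$, the point $A_nP_Bx_n$ lies in $B$, so

$$d_{n+1}\le\|x_{n+1}-A_nP_Bx_n\|\le(1-\kappa t_n)d_n+\eta_n. \tag{11}$$

Iterating from a large index $m$, and using $1-s\le e^{-s}$, we obtain

$$d_n\le d_m\exp\Big(-\kappa\sum_{k=m}^{n-1}t_k\Big)+\sum_{k\ge m}\eta_k,\quad n>m. \tag{12}$$

Letting $n\to\infty$ and then $m\to\infty$ gives $d_n\to0$. Thus $\limsup_n\|x_n-z\|\le r$ for every $r>0$.

**Step 3.** *The sequence $\{v_n\}$ satisfies the hypothesis of Step 2.*

Since $\operatorname{prox}_{\alpha_ng}$ is non-expansive,

$$\|v_{n+1}-A_nv_n\|\le\lambda_n\alpha_n\|\theta(v_n)\|\le\tfrac2L\|\theta(v_n)\|, \tag{13}$$

and the right side is summable. Hence $v_n\to z$. $\square$

### 3.2. Algorithm (2) with Errors

**Theorem 2.** *Assume that $S\ne\emptyset$ and that (i)–(iii) hold. If $\{x_n\}$ satisfies (2), with $\sum_n\|\theta(x_n)\|<\infty$ and $\sum_n\|e_n\|<\infty$, then $x_n\to z$ strongly.*

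**Proof of Theorem 2.** As in (13), $\|x_{n+1}-A_nx_n\|\le\frac2L\|\theta(x_n)\|+\|e_n\|$. Steps 1 and 2 do not involve $\{v_n\}$, so Step 2 applies. $\square$

### 3.3. Bounded Perturbation Resilience

Let $\{y_n\}\subset H$ be bounded, and let $\beta_n\ge0$ be summable. Bounded perturbation resilience [1] means that convergence to a solution persists when $\beta_ny_n$ is added to the $n$th iterate before the next step. For (6), the perturbed iteration is

$$\begin{aligned}w_n&=x_n+\beta_ny_n,\\ x_{n+1}&=t_nh(w_n)+\gamma_nw_n+\lambda_n\operatorname{prox}_{\alpha_ng}\big(w_n-\alpha_nD(w_n)\nabla f(w_n)\big).\end{aligned} \tag{14}$$

**Theorem 3.** *Assume that $S\ne\emptyset$ and that (i)–(iii) hold. If $\{x_n\}$ satisfies (14), with $\{\beta_n\},\{y_n\}$ as above and $\sum_n\|\theta(w_n)\|<\infty$, then $x_n\to z$ strongly.*

**Proof of Theorem 3.** The sequence $\{w_n\}$ satisfies (2) with $e_n=\beta_{n+1}y_{n+1}$. By Theorem 2, $w_n\to z$. Finally, $x_n-w_n\to0$. $\square$

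## 4. An Example

In [2], the summability of the scaling errors is displayed only for the exact sequence $\{v_n\}$. The proofs of Theorems 2 and 3 there use it along the perturbed sequences as well, and our statements make this explicit. Summability along $\{v_n\}$ alone would not suffice for those two theorems.

**Example 1.** Take $H=\mathbb R$, $f(x)=x^2/2$, $g=0$, $h=0$ and $D(x)=8I$. Let

$$\alpha_n=1,\qquad t_n=\frac1{n+4},\qquad\gamma_n=\frac12,\qquad\lambda_n=\frac12-t_n.$$

These parameters satisfy (i)–(iii) and the conditions of [2]. Starting from $v_0=0$, we have $v_n=0$ and $\theta(v_n)=0$ for all $n$. However, (2) reads

$$x_{n+1}=\big(\tfrac12-7\lambda_n\big)x_n+e_n,\qquad\text{where }\tfrac12-7\lambda_n\le-\tfrac54.$$

Starting from $x_0=0$, the single error $e_0=1$ therefore gives $|x_n|\to\infty$. So does the single perturbation $\beta_0y_0=1$ in (14).

## 5. Conclusions

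The theorem of Guo and Zhao follows from two properties of the unscaled maps $A_n$. They contract by the factors $1-(1-\rho)t_n$, and they eventually preserve each closed ball centered at $z$. The second property comes from the estimates (8) and (9) and one weak limit. Summable scaling errors, outer errors and bounded perturbations are then all handled by inequality (11).
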